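\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}

\title{How Many Denoising Steps Does Reward Fine-Tuning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward fine-tuning of a masked discrete diffusion model searches over policies that write many tokens independently at each step. The unconstrained optimum can have arbitrary dependencies. We determine, up to logarithmic factors in the number of steps, how much is lost by policies whose likelihood is exactly computable from a single trajectory. With $T$ steps and a vocabulary of size $m$, the worst-case gap per token in the KL-regularized objective lies, for long sequences, between $\log(1+(m-1)/T)$ and $\log(1+Cm\log^6T/T)$ times the KL weight. The upper bound holds for every length, every pretrained model and every reward, including hard constraints. Hence $\widetilde\Theta(m/\varepsilon)$ steps are necessary and sufficient for a gap of $\varepsilon$ per token, whereas $(\log m)/\varepsilon$ steps suffice for the pretraining objective.
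\end{abstract}

\section{Introduction}

Discrete diffusion models generate a sequence in a small number of parallel steps (Lou et al., 2024; Sahoo et al., 2024). After pretraining, they are commonly adapted to a task by maximizing a reward under a Kullback--Leibler (KL) penalty. The reward may come from a verifier or a biological predictor, and need not have any regularity.

Zekri and Boull\'e (2025) proposed a policy gradient method, SEPO, for this setting. Their main obstacle is that the probability of a generated sequence is unavailable. They estimate it by importance sampling, and assume that the network approximates the probability ratios of its own sampler. They also observe that fine-tuning with $1024$ denoising steps gives better results than fine-tuning with $128$.

The obstacle disappears if the positions to be unmasked are a function of the current state. Each output then has one trajectory, so likelihoods, importance ratios and policy gradients are exact. This raises a question that no stationarity guarantee answers: \emph{how good is the best such policy with $T$ steps?} Existing theory of parallel decoding bounds the divergence $\KL(\text{target}\,\|\,\text{sampler})$. Fine-tuning needs the opposite direction, in which one forbidden combination of tokens makes the error infinite. It is not evident that any number of steps independent of the length gives a small loss per token.

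\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=*,label={\arabic*)}]
\item We show that the worst-case gap $\Delta(n,m,T)$ for sequences of length $n$, in units of the KL weight, satisfies (Theorem~\ref{thm:main})
\[
n\log\Big(1+\frac{m-1}{T}\Big)-(m-1)\log(n+1)\ \le\ \Delta(n,m,T)\ \le\ n\log\Big(1+\frac{Cm\log^6T}{T}\Big).
\]
The upper bound makes \textbf{no assumption on the reward or the pretrained model}. The number of steps required is therefore nearly linear in the vocabulary size and independent of the length.
\item We show that a random partition of the positions, \textbf{fixed before the reward is known}, gives an expected gap of $\varepsilon$ per token with $O(m\log m/\varepsilon^2)$ steps (Theorem~\ref{thm:fixed}).
\item We introduce a way to make many coordinates of an arbitrary distribution \textbf{exactly independent}, by conditioning on lists of candidate tokens. An entropy inequality (Lemma~\ref{lem:lists}) controls what these lists disclose about the other coordinates.
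\end{enumerate}

\section{Background and preliminaries}

\subsection{Related works}

\paragraph{Fine-tuning discrete diffusion models.}
Besides SEPO, available methods use relaxed backpropagation (Wang et al., 2025), continuous-time policy gradients (Z.~Zhang et al., 2026), or matching objectives (So et al., 2026; Y.~Chen et al., 2026). These works design training procedures. We study the best value that a policy with finitely many steps can reach.

\paragraph{Parallel decoding.}
Suppose that a sampler $q$ uses the exact conditional marginals of a target $\pi$ on $T$ random blocks. Then $\KL(\pi\|q)=O(n\log m/T)$, with refinements that adapt to $\pi$ (Li and Cai, 2025; Lavenant and Zanella, 2025; S.~Chen et al., 2025; Wainwright, 2026). Ben-Hamu et al.\ (2025) and Wen et al.\ (2026) study this divergence for adaptively chosen blocks. S.~Zhang et al.\ (2026) also consider the reverse divergence of factorized decoding. Feng et al.\ (2025) prove that accurate marginals can require linearly many steps to produce valid sequences. Our upper bound avoids this obstruction because the policy is free to depart from the marginals. Jiang et al.\ (2025) also allow general denoisers, and simulate circuits using additional scratch tokens. Constraints on token counts, which give our lower bound, appear as examples in Wen et al.\ (2026) and Wu (2026).

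\paragraph{Mean-field approximation and shattering.}
For $T=1$, our problem is the mean-field approximation of a free energy. Its error is small for Hamiltonians of low gradient complexity and for dense spin systems (Chatterjee and Dembo, 2016; Eldan, 2018; Jain et al., 2019). Mixtures of product measures are studied by Wyner (1975) and, in transport distance, by Austin (2020). We know of no earlier bound for arbitrary targets that makes the reverse divergence per token tend to zero with $T$, uniformly in $n$.

Two classical ideas enter our proof. The coordinate-by-coordinate argument is modeled on Pajor's (1985) proof of the Sauer--Shelah lemma (Sauer, 1972; Shelah, 1972). The telescoping of entropies along randomly revealed coordinates comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

\subsection{Discrete Diffusion}

Let $\cX=[m]^n$, with $m\ge2$. A \emph{state} is a sequence in which some positions are masked. Generation starts with all positions masked, and a written token is never changed.

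\paragraph{Planned policies.}
A \emph{$T$-step planned policy} assigns to each step $t\in[T]$ and state $z$ a block $B_t(z)$ of masked positions, and a law $\ell_{t,i}(\cdot\mid z)$ on $[m]$ for each $i\in B_t(z)$. The tokens of the block are drawn independently from these laws. The block $B_T(z)$ contains all remaining masked positions. This is an absorbing tau-leaping sampler whose unmasking probabilities are $0$ or $1$. It includes fixed block schedules, and rules that rank positions by the entropy of their predictions.

\paragraph{Exact likelihood.}
An output $x$ determines the states $z_0,\dots,z_T=x$ that lead to it. Its probability is therefore
\begin{equation}\label{eq:lik}
q(x)=\prod_{t=1}^T\ \prod_{i\in B_t(z_{t-1})}\ell_{t,i}(x_i\mid z_{t-1}),
\end{equation}
which takes $T$ network evaluations to compute.

\subsection{Fine-tuning with Reinforcement Learning}

\paragraph{Minimization problem.}
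Let $p$ be the pretrained law and let $\alpha>0$. Let $R:\cX\to\mathbb R\cup\{-\infty\}$ be a reward that is finite somewhere on the support of $p$. The objective
\[
\mathcal J(q)=\E_q[R]-\alpha\,\KL(q\|p)
\]
is maximized over all laws by $\pi\propto p\,e^{R/\alpha}$, and $\mathcal J(\pi)-\mathcal J(q)=\alpha\,\KL(q\|\pi)$. We define
\[
\Delta_T(\pi)=\min_q\KL(q\|\pi),\qquad \Delta(n,m,T)=\sup_\pi\Delta_T(\pi),
\]
where $q$ ranges over the output laws of $T$-step planned policies. Every law $\pi$ on $\cX$ arises from some reward when $p$ has full support.

\paragraph{Policy gradient.}
Suppose that the block rule is fixed, $\pi$ has full support, and the token laws are positive and smooth in a parameter $\theta$. Then
\[
\nabla_\theta\mathcal J(q_\theta)=\E_{x\sim q_\theta}\Big[\Big(R(x)-\alpha\log\frac{q_\theta(x)}{p(x)}\Big)\nabla_\theta\log q_\theta(x)\Big],
\]
and \eqref{eq:lik} gives every term involving $q_\theta$. No consistency assumption on the network is needed.

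\begin{remark}
One may also draw each block at random before its tokens, and replace $\log q(x)$ in $\mathcal J$ by the sum of the token log-probabilities along the sampled trajectory. This defines the decision process \eqref{eq:bellman} below, whose optimum is attained by a planned policy. Its optimal gap is thus also $\alpha\Delta_T(\pi)$. Our lower bound does not address objectives that sum the likelihood over hidden reveal orders.
\end{remark}

\section{Methods}

Throughout, $H$ is entropy, $I$ is mutual information, and $C$ is an absolute constant whose value may change. A \emph{$w$-random set} contains each position independently with probability $w$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Policies from product decompositions}

We start from a sample of the target and attach side information to it, so that it looks as if it had been written in independent blocks. Dynamic programming then removes the side information.

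\begin{lemma}[Decomposition bound]\label{lem:dp}
Let $X\sim\pi$ be defined jointly with a random ordered partition $(B_1,\dots,B_T)$ of $[n]$, with empty blocks allowed, and random laws $\ell_1,\dots,\ell_n$ on $[m]$. Let $Z_t$ be the state that shows $X$ on $B_1\cup\dots\cup B_t$. Suppose that, for every $t$,
\[
\law\big(X_{B_t}\,\big|\,Z_{t-1},B_t,(\ell_i)_{i\in B_t}\big)=\bigotimes_{i\in B_t}\ell_i .
\]
Then $\Delta_T(\pi)\le H(\pi)-\E\sum_iH(\ell_i)$. If the partition is deterministic, a policy with exactly these blocks satisfies the same bound.
\end{lemma}

The choice $\ell_i=\delta_{X_i}$ always satisfies the hypothesis. Our task is to find laws $\ell_i$ that retain almost all of the entropy.

\subsection{Candidate lists}

Let $Y=(Y_1,\dots,Y_n)$ be a random vector over a finite alphabet. A \emph{recording rule} for coordinate $i$ assigns to each law $P$ on this alphabet a joint law $J_{i,P}$ of a symbol $y\sim P$ and a record $L$ from a finite set. Write $\Lambda_{i,P}$ for the law of the record. We require two properties.
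\begin{enumerate}[leftmargin=*,label=(R\arabic*)]
\item Certain records are called \emph{active}. Given an active record $L$, the symbol has a law $\ell_i(L)$ that does not depend on $P$.
\item For all $P$ and $P'$, we have $\KL(\Lambda_{i,P}\|\Lambda_{i,P'})\le\frac12\KL(P\|P')$.
\end{enumerate}
We \emph{run} the rules on $Y$ as follows. For $i=1,\dots,n$, using fresh randomness, set
\begin{equation}\label{eq:run}
P_i=\law(Y_i\mid Y_{>i},L_{<i}),\qquad L_i\sim J_{i,P_i}(\,\cdot\mid y=Y_i).
\end{equation}

Our records will be lists of samples from $P_i$. Such a list discloses information about $Y_{>i}$. This changes the later conditionals, whose lists then disclose still more. Property (R2) keeps this feedback under control.

\begin{lemma}[List inequality]\label{lem:lists}
Run rules satisfying (R1) and (R2), and let $S$ be the set of coordinates with an active record.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
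\item Given $L=(L_1,\dots,L_n)$, the symbols $(Y_i)_{i\in S}$ are independent, with laws $\ell_i(L_i)$.
\item Let $V_i=\phi_i(Y_i)$ for arbitrary maps $\phi_i$, and define
\[
P_i'(y)=\PP\big(V_i=\phi_i(y)\mid V_{>i},L_{<i}\big)\ \PP\big(Y_i=y\mid V_i=\phi_i(y)\big).
\]
Then
\[
\sum_i\E\,\KL(P_i\|P_i')\le2\Big(\sum_iH(Y_i\mid V_i)-H(Y\mid V)\Big).
\]
\end{enumerate}
\end{lemma}

Part (b) holds for all maps $\phi_i$ with the same records. This will let us account separately for tokens of different probabilities.

\subsection{Construction of the policy}\label{sec:construction}

In this subsection $T\ge2$, we set
\begin{equation}\label{eq:param}
\beta=\frac{4\log T}{T},\qquad \eta=8\beta\log T,\qquad \cW=\{2^{-j}:j\ge1,\ 2^{-j}\ge\eta\},
\end{equation}
and we assume that $m\eta\le1/2$.

\paragraph{Sparse view.}
Let $X\sim\mu$ have marginals $\nu_i$. Put $r_i(a)=\min\{1,\eta/\nu_i(a)\}$, with $r_i(a)=1$ if $\nu_i(a)=0$. The \emph{sparse view} $Y$ keeps $X_i$ with probability $r_i(X_i)$, independently for each $i$, and otherwise replaces it by a blank $\bot$. Thus
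\[
Q_i(a):=\PP(Y_i=a)=\min\{\nu_i(a),\eta\},\qquad a\in[m].
\]
All tokens that are not very rare have the same probability in $Y$, so one list size serves them all. For a $w$-random set $W$ independent of $(X,Y)$, let
\[
\cI_w(\mu)=I(Y;W,X_W)+\sum_iI(Y_i;W,X_W).
\]

\paragraph{Poisson lists.}
Let $P$ be a law on $[m]\cup\{\bot\}$. A \emph{Poisson list} contains each $a\in[m]$ independently with probability $1-e^{-P(a)/(2\beta)}$. The record $L$ is a Poisson list with probability $\beta$, and is empty otherwise. It is active if $\nu_i(L)\ge1/2$, and in this case the symbol has law $\ell_i(L)=\nu_i(\cdot\mid L)$.

The probability of an active record together with the symbol $a$ is at most $\beta\cdot P(a)/(2\beta)\le P(a)$. We can therefore complete $J_{i,P}$ by giving the symbol, on inactive records, the normalized remainder of $P$. This rule satisfies (R1). Convexity, data processing and the formula for the divergence between Poisson laws give (R2):
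\[
\KL(\Lambda_{i,P}\|\Lambda_{i,P'})\le\frac{\beta}{2\beta}\sum_{a\in[m]}\Big(P(a)\log\frac{P(a)}{P'(a)}-P(a)+P'(a)\Big)\le\frac12\KL(P\|P').
\]

The active set $S$ is correlated with $X$. Algorithm~\ref{alg:step} therefore also draws a set $U$ that is independent of $X$ and mostly contained in $S$. The algorithm defines a coupling for use in the proof, and is not meant to be efficient.

\begin{algorithm}[h]
\caption{One step of the construction}\label{alg:step}
\begin{algorithmic}[1]
\STATE {\bf Require}: a law $\mu$ and a sample $X\sim\mu$
\STATE Draw the sparse view $Y$
\FOR{$i=1,\dots,n$}
\STATE Draw $L_i$ by \eqref{eq:run}. If it is active, put $i$ in $S$ and set $\ell_i=\nu_i(\cdot\mid L_i)$
\STATE Decide whether $i\in U$, so that given $X$, $Y$ and the draws for $j<i$:\\
\quad $\{i\in U\}$ has probability $\beta/(2r_i(Y_i))$, or $0$ if $Y_i=\bot$;\\
\quad one of the events $\{i\in U\}$ and $\{i\in S\}$ contains the other
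\ENDFOR
\STATE {\bf Output}: the observation $O=(S,U,X_{S\cup U})$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Cost of one step]\label{prop:step}
In Algorithm~\ref{alg:step}, $X_S$ has law $\bigotimes_{i\in S}\ell_i$ given $L$, and $U$ is a $\beta/2$-random set independent of $X$. Moreover,
\[
I(X;O)-\E\sum_{i\in S}H(\ell_i)\le C\beta\log T\,\Big(nm\eta+\sum_{w\in\cW}\frac{\cI_w(\mu)}{w}\Big).
\]
\end{proposition}

\paragraph{Iteration.}
Draw $X\sim\pi$ once. Let $\cH_t=(O_1,\dots,O_t)$ and $\mu_t=\law(X\mid\cH_t)$, so that $\mu_0=\pi$. For every $t\ge1$, obtain $O_t$ by applying Algorithm~\ref{alg:step} to $\mu_{t-1}$ and $X$, with fresh randomness. The sparse views and the lists are not kept in the history.

\begin{lemma}[Sparse views telescope]\label{lem:telescope}
For every $w\in\cW$,
\[
\sum_{t=0}^{T-2}\E\,\cI_w(\mu_t)\le C\,\frac{w}{\beta}\,nm\eta\log^2T .
\]
\end{lemma}

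\subsection{Convergence bounds}

The factor $w/\beta$ in Lemma~\ref{lem:telescope} cancels the factor $\beta/w$ in Proposition~\ref{prop:step}. This gives the upper bound in our main result. The lower bound is a counting argument.

\begin{theorem}[Optimality gap of $T$-step fine-tuning]\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge1$ and $m,T\ge2$,
\[
n\log\Big(1+\frac{m-1}{T}\Big)-(m-1)\log(n+1)\ \le\ \Delta(n,m,T)\ \le\ n\log\Big(1+\frac{Cm\log^6T}{T}\Big).
\]
The supremum defining $\Delta(n,m,T)$ is unchanged if $p$ is uniform and the reward is finite.
\end{theorem}

Letting $n\to\infty$ in the lower bound and solving for $T$ gives the number of steps.

\begin{corollary}\label{cor:steps}
For $0<\varepsilon\le1$, let $T^\star$ be the least $T$ such that $\Delta(n,m,T)\le\varepsilon n$ for every $n$. Then
\[
\frac{m-1}{e^\varepsilon-1}\le T^\star\le C\,\frac m\varepsilon\log^6\frac m\varepsilon .
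\]
\end{corollary}

The blocks of the policy in Theorem~\ref{thm:main} depend on the reward and the state. At a fixed accuracy, neither dependence is needed. For $\tau\in[T]^n$, let $\Delta_\tau(\pi)$ be the minimum of $\KL(q\|\pi)$ over policies with the fixed blocks $B_t=\{i:\tau_i=t\}$.

\begin{theorem}[Schedules chosen before the reward]\label{thm:fixed}
Let $\tau$ be uniform on $[T]^n$. For every $\pi$ and every integer $k\ge1$,
\[
\E_\tau\,\Delta_\tau(\pi)\le n\log\Big(1+\frac{m-1}{k}\Big)+\frac{6kn\log m}{T}.
\]
In particular, the right side is at most $\varepsilon n$ if $k=\lceil2m/\varepsilon\rceil$ and $T\ge12k\log m/\varepsilon$.
\end{theorem}

\section{Examples}

\subsection{Verifiable rewards}

\paragraph{Validity and diversity.}
Let $A\subseteq\cX$ be the set of sequences accepted by a verifier, and let $\pi=p(\cdot\mid A)$. A finite divergence forces $q(A)=1$. Corollary~\ref{cor:steps} therefore gives a policy with $\widetilde O(m/\varepsilon)$ steps that is \emph{always} accepted and is within $\varepsilon$ per token of the conditioned model. If $p$ is uniform, its entropy is at least $\log|A|-\varepsilon n$.

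\paragraph{Relation to shattering.}
Take $m=T=2$, and let $d$ be the VC dimension of $A$. A policy can write uniform bits on a shattered set and then complete the sequence deterministically. The Sauer--Shelah lemma gives $|A|\le\sum_{j\le d}\binom nj\le2^d(3/2)^n$. This policy thus loses at most $n\log(3/2)$ of entropy, which matches the leading term of our lower bound. Theorem~\ref{thm:main} can be read as an extension of this fact to many rounds and arbitrary weights.

\subsection{Composition constraints}

\paragraph{Worst-case targets.}
The lower bound uses only constraints on the number of occurrences of each token. For long DNA sequences, prescribing the base composition can already cost $\log(1+3/T)-o(1)$ per base.

\paragraph{Exact marginals are not enough.}
Let $\pi$ be uniform on the binary strings with exactly one $1$, and consider a planned policy that uses its exact conditional marginals. While only zeros have been written, a block of two or more positions produces two ones with positive probability. Hence $\KL(q\|\pi)=\infty$ unless $T\ge n$. No bound like Theorem~\ref{thm:main} holds for the policy that uses the exact scores of the tilted law.

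\section{Conclusion}

Policies with an exact likelihood can approach the optimum of KL-regularized fine-tuning for every reward, with a number of steps that does not grow with the length at a fixed accuracy per token. In the worst case this number is nearly linear in the vocabulary size, against logarithmic for the pretraining divergence.

Three limitations remain. The bounds of Theorem~\ref{thm:main} differ by a factor $\log^6T$ in the number of steps, and the lower bound is informative only when $n$ is large compared with $m$ and $T$. For fixed schedules, we leave a gap between $1/\varepsilon$ and $1/\varepsilon^2$. Finally, the results describe the optimum over all planned policies. They do not bound the size of the network or the time needed to train it.

\section*{References}
{\small
\begin{itemize}[leftmargin=1em,itemindent=-1em,label={},itemsep=1pt]
\item Austin, T. (2020). Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}.
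\item Ben-Hamu, H., et al.\ (2025). Accelerated sampling from masked diffusion models via entropy bounded unmasking. Preprint.
\item Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. \emph{Advances in Mathematics}.
\item Chen, S., Cong, K., and Li, J. (2025). Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
\item Chen, Y., Wang, S., Potaptchik, P., Kim, J., and Albergo, M. (2026). Discrete tilt matching. arXiv:2604.18739.
\item Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}.
\item Feng, G., et al.\ (2025). Theoretical benefit and limitation of diffusion language model. arXiv:2502.09622.
\item Jain, V., Koehler, F., and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}.
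\item Jiang, H., Haghtalab, N., and Chen, L. (2025). Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.
\item Lavenant, H. and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.
\item Li, G. and Cai, C. (2025). Breaking AR's sampling bottleneck: provable acceleration via diffusion language models. \emph{NeurIPS}.
\item Lou, A., Meng, C., and Ermon, S. (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}.
\item Pajor, A. (1985). \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann.
\item Paninski, L. (2003). Estimation of entropy and mutual information. \emph{Neural Computation}.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
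\item Sahoo, S., et al.\ (2024). Simple and effective masked diffusion language models. \emph{NeurIPS}.
\item Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}.
\item Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics}.
\item So, O., et al.\ (2026). Discrete adjoint matching. arXiv:2602.07132.
\item Wainwright, M. (2026). The data geometry of masking diffusion: certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.
\item Wang, C., et al.\ (2025). Fine-tuning discrete diffusion models via reward optimization with applications to DNA and protein design. \emph{ICLR}.
\item Wen, C., Liang, W., Lu, J., and Lin, Z. (2026). Serial depth of adaptive parallel sampling: lower bounds and schedules for masked diffusion models. arXiv:2608.25505.
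\item Wu, T. (2026). KL before and after mixing: a round-complexity separation in parallel sampling. arXiv:2610.13924.
\item Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}.
\item Zekri, O. and Boull\'e, N. (2025). Fine-tuning discrete diffusion models with policy gradient methods. \emph{NeurIPS}. arXiv:2502.01384.
\item Zhang, S., et al.\ (2026). Generation order and parallel decoding in masked diffusion models: an information-theoretic perspective. arXiv:2602.00286.
\item Zhang, Z., Sheng, J., Yao, D., and Tang, W. (2026). A continuous-time reinforcement learning framework for fine-tuning discrete diffusion models. arXiv:2607.14522.
\end{itemize}}

\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:background} collects three standard facts. Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

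\section{Additional background details}\label{app:background}

Logarithms are natural. Besides the chain rule, data processing and the joint convexity of $\KL$, we use the following.
\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item If $\gamma_D$ is a law that depends only on $D$, then $I(A;B\mid D)\le\E\,\KL(\law(B\mid A,D)\,\|\,\gamma_D)$.
\item For nonnegative vectors, let $h(f,g)=\sum_a(\sqrt{f(a)}-\sqrt{g(a)})^2$. Then $h(f,g)\le\|f-g\|_1$ and $h(f,g)\le2h(f,f')+2h(f',g)$. For probability vectors, $h\le\KL\le\log(1+\chi^2)\le\chi^2$.
\item If a variable in $[m]\cup\{\bot\}$ differs from $\bot$ with probability $b$, its entropy is at most
\[
b\log(em/b)\le2b\log T+m/T^2 .
\]
The last inequality is $b\log(eb_0/b)\le b_0$ with $b_0=m/T^2$.
\end{enumerate}

\section{Proofs of the results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dp}}

Set $v_T(x)=\log\pi(x)$ for complete sequences, and define
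\begin{equation}\label{eq:bellman}
v_{t-1}(z)=\max_{B,\ (\ell_i)_{i\in B}}\Big\{\sum_{i\in B}H(\ell_i)+\E_{x_B\sim\otimes\ell_i}\,v_t(z\cup x_B)\Big\}.
\end{equation}
Here $B$ ranges over sets of masked positions, and is the set of all of them when $t=T$. The value $-\infty$ is allowed. The maximum is attained, by upper semicontinuity.

The maximizers form a planned policy, with output law $q$. By \eqref{eq:lik}, the expected sum of its token entropies is $H(q)$. Hence $v_0(z_0)=H(q)+\E_q\log\pi=-\KL(q\|\pi)$.

Now use $(B_t,(\ell_i)_{i\in B_t})$ as a candidate in \eqref{eq:bellman} at the state $Z_{t-1}$. The hypothesis gives
\[
\E\,v_{t-1}(Z_{t-1})\ge\E\sum_{i\in B_t}H(\ell_i)+\E\,v_t(Z_t).
\]
These terms are finite, since $v_t(Z_t)\ge\log\pi(X)$. Summing over $t$ gives $v_0(z_0)\ge\E\sum_iH(\ell_i)-H(\pi)$. For a deterministic partition, impose $B=B_t$ in \eqref{eq:bellman}. \qed

\subsection{Proof of Lemma~\ref{lem:lists}}

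By \eqref{eq:run}, the pair $(Y_i,L_i)$ has law $J_{i,P_i}$ given $(Y_{>i},L_{<i})$.

\paragraph{Independence.}
The records $L_{>i}$ are generated from $(Y_{>i},L_{\le i})$ and fresh randomness. Therefore
\[
\law(Y_i\mid Y_{>i},L)=\law(Y_i\mid Y_{>i},L_{\le i})=J_{i,P_i}(\,\cdot\mid L_i).
\]
For $i\in S$, this equals $\ell_i(L_i)$ by (R1), whatever the value of $Y_{>i}$. Part (a) follows by exposing the coordinates in decreasing order.

\paragraph{Entropy recursion.}
Let $\kappa_i=\E\,\KL(P_i\|P_i')$. The definition of $P_i'$ gives
\[
\kappa_i=H(V_i\mid V_{>i},L_{<i})+H(Y_i\mid V_i)-H(Y_i\mid Y_{>i},L_{<i}).
\]
Put
\[
A_i=H(Y_{\ge i}\mid V_{\ge i},L_{<i})=H(Y_{\ge i}\mid L_{<i})-H(V_{\ge i}\mid L_{<i}).
\]
Splitting off coordinate $i$ in the last two entropies yields
\begin{align*}
A_i&=H(Y_{>i}\mid V_{>i},L_{<i})+H(Y_i\mid V_i)-\kappa_i\\
&=A_{i+1}+I(L_i;Y_{>i}\mid V_{>i},L_{<i})+H(Y_i\mid V_i)-\kappa_i .
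\end{align*}
The law $P_i'$ depends only on $(V_{>i},L_{<i})$. By (F1) and (R2), the mutual information above is at most $\E\,\KL(\Lambda_{i,P_i}\|\Lambda_{i,P_i'})\le\kappa_i/2$. Thus
\[
A_i\le A_{i+1}+H(Y_i\mid V_i)-\kappa_i/2 .
\]
Sum over $i$, using $A_1=H(Y\mid V)$ and $A_{n+1}=0$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

An active coordinate is not blank, so $X_S=Y_S$. The first claim is then Lemma~\ref{lem:lists}(a). The draws for $U$ do not affect the records.

Given $(X,Y)$, the events $\{i\in U\}$ are independent, because their conditional probabilities do not depend on earlier draws. Averaging over $Y$ given $X$, they remain independent, and each has probability $r_i(X_i)\cdot\beta/(2r_i(X_i))=\beta/2$. This proves the second claim.

For the inequality, write $\lambda=\eta/\beta=8\log T\ge2$ and define
\[
\widetilde P_i(a)=\frac{P_i(a)}{r_i(a)}\quad(a\in[m]),\qquad \delta_i=\E\,h(\nu_i,\widetilde P_i).
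\]
We first bound the cost in terms of the $\delta_i$, and then bound their sum.

\paragraph{Mass missed by a list.}
Fix $i$ and $P_i$, and drop the index $i$. For a Poisson list $L$, let
\[
\bar\ell(a)=\E_L\big[\nu(a\mid L)\,\mathbf 1\{\nu(L)\ge\tfrac12\}\big],\qquad
M=\E_L[1-\nu(L)]=\sum_a\nu(a)e^{-P(a)/(2\beta)} .
\]
We split the sum defining $M$ into three parts.
\begin{itemize}[leftmargin=*]
\item Tokens with $\nu(a)<\eta$ contribute at most $m\eta$.
\item Tokens with $\nu(a)\ge\eta$ and $\widetilde P(a)\ge\nu(a)/4$ have $P(a)\ge\eta/4$. They contribute at most $e^{-\lambda/8}=1/T\le m\eta$.
\item Every other token satisfies $\nu(a)\le4\big(\nu(a)^{1/2}-\widetilde P(a)^{1/2}\big)^2$.
\end{itemize}
The vector $\nu(\cdot\mid L)\mathbf 1\{\nu(L)\ge\frac12\}$ is within $2(1-\nu(L))$ of $\nu$ in $\|\cdot\|_1$, whether or not $L$ is active. So $h(\bar\ell,\nu)\le2M$, and (F2) gives
\begin{equation}\label{eq:missing}
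M\le2m\eta+4h(\nu,\widetilde P),\qquad h(\bar\ell,\widetilde P)\le8m\eta+18h(\nu,\widetilde P).
\end{equation}

\paragraph{Selection probabilities.}
Define $\sigma_i=0$ if $i\notin S$, $\sigma_i=1$ if $i\in S\setminus U$, and $\sigma_i=2$ if $i\in S\cap U$. Condition on $X$, $Y$ and the draws for $j<i$. If $Y_i=\bot$, then $\sigma_i=0$. If $Y_i=a\in[m]$, put
\[
c=\frac{\beta}{r(a)},\qquad s=\frac{\bar\ell(a)}{\widetilde P(a)}.
\]
Then $i\in S$ with probability $\beta\bar\ell(a)/P(a)=cs$, and $i\in U$ with probability $c/2$. Since $r(a)\ge\eta$, we have $c\le1/2$. Since $\bar\ell(a)\le2\nu(a)P(a)/(2\beta)$, we have $s\le\nu(a)r(a)/\beta\le\lambda$.

The two events are nested, so $\sigma_i$ has the law
\begin{equation}\label{eq:sigma}
\big(1-cs,\ \ c(s-\tfrac12)_+,\ \ c\min\{s,\tfrac12\}\big).
\end{equation}
Compare it with $\gamma_i(\cdot\mid a)=(1-c,\,c/2,\,c/2)$, and set $\gamma_i(\cdot\mid\bot)=(1,0,0)$. Each entry of \eqref{eq:sigma} is within $c|s-1|$ of the corresponding entry of $\gamma_i(\cdot\mid a)$. The $\chi^2$ divergence is therefore at most
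\[
5c(s-1)^2\le20\lambda\,c\,(\sqrt s-1)^2 .
\]
We have $P(a)c=\beta\widetilde P(a)$. The average of this bound over $Y_i\sim P_i$ is thus $20\lambda\beta\,h(\bar\ell_i,\widetilde P_i)$.

\paragraph{Information in the observation.}
Let $\gamma=(1-\beta,\beta/2,\beta/2)$. Apply (F1) with the reference law that draws $\sigma\sim\gamma^{\otimes n}$ and then draws the tokens of $S$ independently from the $\nu_i$. This gives
\begin{equation}\label{eq:info}
I(X;\sigma,X_S)\le\E\,\KL\big(\law(\sigma\mid X)\,\big\|\,\gamma^{\otimes n}\big)+\E\sum_{i\in S}\log\frac1{\nu_i(X_i)} .
\end{equation}
Given $X$, the average of $\bigotimes_i\gamma_i(\cdot\mid Y_i)$ over $Y$ is $\gamma^{\otimes n}$. By convexity, the first term of \eqref{eq:info} is at most
\[
\E\,\KL\Big(\law(\sigma\mid X,Y)\,\Big\|\,\bigotimes_i\gamma_i(\cdot\mid Y_i)\Big)\le20\lambda\beta\sum_i\E\,h(\bar\ell_i,\widetilde P_i).
\]
For the last inequality, use the chain rule, condition the $i$-th term further on all draws for $j<i$ by convexity, and apply the previous paragraph.

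Given $L$, an active $X_i$ has law $\ell_i=\nu_i(\cdot\mid L_i)$. Also $\log(1/u)\le2(1-u)$ on $[\frac12,1]$. The second term of \eqref{eq:info} therefore equals
\[
\E\sum_{i\in S}\Big(H(\ell_i)+\log\frac1{\nu_i(L_i)}\Big)\le\E\sum_{i\in S}H(\ell_i)+2\beta\sum_i\E M_i .
\]

The rest of $O$ consists of $U\setminus S$ and $X_{U\setminus S}$. Since $(\frac12-s)_+\le(\sqrt s-1)^2$, we have $\PP(i\in U\setminus S)\le\beta\,\E\,h(\bar\ell_i,\widetilde P_i)$. By (F3), this part has entropy at most
\[
2\beta\log T\sum_i\E\,h(\bar\ell_i,\widetilde P_i)+nm/T^2 .
\]
Adding the three contributions, and using \eqref{eq:missing} and $T^{-2}\le\beta\eta$, we obtain
\begin{equation}\label{eq:cost}
I(X;O)-\E\sum_{i\in S}H(\ell_i)\le C\beta\log T\,\Big(nm\eta+\sum_i\delta_i\Big).
\end{equation}

\paragraph{Splitting the tokens by scale.}
Since $Q_i=\nu_ir_i$,
\[
\delta_i=\E\sum_{a\in[m]}\frac{\big(\sqrt{P_i(a)}-\sqrt{Q_i(a)}\big)^2}{r_i(a)} .
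\]
Tokens with $r_i(a)>1/2$ contribute at most $4m\eta$, because $\E P_i(a)=Q_i(a)\le\eta$. Every other token belongs to
\[
K_i=\{a:w/2<r_i(a)\le w\}
\]
for exactly one $w\in\cW$. Fix $w$, and apply Lemma~\ref{lem:lists}(b) with the map $\phi_i$ that sends $K_i$ to $\bot$ and fixes the other symbols. For $a\in K_i$,
\[
P_i'(a)=\omega_iQ_i(a),\qquad \omega_i=\frac{\PP(V_i=\bot\mid V_{>i},L_{<i})}{\PP(V_i=\bot)} .
\]
We have $\E\,\omega_i=1$ and $\omega_i\le1/(1-m\eta)$. Hence
\[
\E(\sqrt{\omega_i}-1)^2\le\E|\omega_i-1|=2\,\E(\omega_i-1)_+\le4m\eta .
\]
Compare $P_i$ with $P_i'$, and then $P_i'$ with $Q_i$, using (F2). The contribution of $K_i$ to $\delta_i$ is at most
\[
\frac4w\,\E\,\KL(P_i\|P_i')+8m\eta\,\nu_i(K_i).
\]
Let $D_w=\sum_iH(Y_i\mid V_i)-H(Y\mid V)$. The sets $K_i$ of different scales are disjoint, so summing over $i$ and $w$ gives
\begin{equation}\label{eq:delta}
\sum_i\delta_i\le12nm\eta+\sum_{w\in\cW}\frac{8D_w}{w}.
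\end{equation}

\paragraph{Bounding $D_w$.}
Let $G_i=Y_i$ if $Y_i\in K_i$, and $G_i=\bot$ otherwise. The symbol $Y_i$ carries the same information as $(G_i,V_i)$. Therefore
\[
D_w\le\sum_iH(G_i)-H(G\mid V)=\sum_iI(G_i;G_{>i})+I(G;V).
\]
Given $X$, one of $G_i$ and $V_i$ is deterministically blank. All the variables $G_1,V_1,\dots,G_n,V_n$ are thus independent given $X$.

Let $W$ be an independent $w$-random set. Build $G'$ from $(W,X_W)$ as follows. If $i\in W$ and $X_i\in K_i$, set $G_i'=X_i$ with probability $r_i(X_i)/w\le1$. In all other cases set $G_i'=\bot$. Given $X$, the vector $G'$ has the law of $G$ and is independent of $Y$. Consequently $(G_i,G_{>i})$ has the law of $(G_i,G'_{>i})$, and $(V,G)$ has the law of $(V,G')$. By data processing,
\[
I(G_i;G_{>i})\le I(Y_i;W,X_W),\qquad I(G;V)\le I(Y;W,X_W).
\]

\paragraph{Conclusion.}
We have shown that $D_w\le\cI_w(\mu)$. Insert this in \eqref{eq:delta}, and then in \eqref{eq:cost}. \qed

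\subsection{Proof of Lemma~\ref{lem:telescope}}

The sparse view changes with $t$. We show that a single sparse vector contains all the views.

\paragraph{A common view.}
Let $\nu_{t,i}$ and $r_{t,i}$ be the marginals and the retention probabilities associated with $\mu_t$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and independent of $X$ and of all observations. Set $Y_i^t=X_i$ if $\xi_i\le r_{t,i}(X_i)$, and $Y_i^t=\bot$ otherwise. Given $\cH_t$, the vector $Y^t$ is a sparse view of $X\sim\mu_t$.

Set $Y_i^*=X_i$ if $Y_i^t\ne\bot$ for some $t\le T$, and $Y_i^*=\bot$ otherwise. For $t\le T$, the symbol $Y_i^t$ is a function of $(Y_i^*,\xi_i,\cH_t)$.

\paragraph{Its entropy.}
Fix a token $a$ and $u>0$, and stop at the first $t\le T$ with $\nu_{t,i}(a)\le u$. The probability that such a time exists and $X_i=a$ is at most $u$. Summing over $a$ gives $\PP(\min_{t\le T}\nu_{t,i}(X_i)\le u)\le mu$. Taking $u=\eta/\xi_i$, we get
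\[
\PP(Y_i^*\ne\bot)\le\int_0^1\min\{1,m\eta/\xi\}\,d\xi=m\eta\log\frac{e}{m\eta}.
\]
Since $\eta\ge1/T$, (F3) yields
\begin{equation}\label{eq:star}
H(Y_i^*)\le Cm\eta\log^2T .
\end{equation}

\paragraph{Telescoping.}
Let $j=\lceil4w/\beta\rceil\le5w/\beta$. Each $U_s$ is independent of $(X,\cH_{s-1})$ and is part of $\cH_s$. The union $W'=U_{t+1}\cup\dots\cup U_{t+j}$ is therefore independent of $(X,\cH_t,\xi)$. It is a $w'$-random set with
\[
w'=1-(1-\beta/2)^j\ge1-e^{-2w}\ge w .
\]
It can thus be thinned to a $w$-random set. Moreover, $(W',X_{W'})$ is a function of $\cH_{t+j}$. Data processing gives
\[
\E\,\cI_w(\mu_t)\le I(Y^t;\cH_{t+j}\mid\cH_t)+\sum_iI(Y_i^t;\cH_{t+j}\mid\cH_t)\le F(t+j)-F(t),
\]
where
\[
F(t)=I(Y^*,\xi;\cH_t)+\sum_iI(Y_i^*,\xi_i;\cH_t).
\]
The function $F$ is nonnegative and nondecreasing. Since $\xi$ is independent of $\cH_t$,
\[
F(t)\le H(Y^*)+\sum_iH(Y_i^*)\le2\sum_iH(Y_i^*).
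\]
The sum of $F(t+j)-F(t)$ over $t$ is hence at most $2j\sum_iH(Y_i^*)$. We conclude with \eqref{eq:star}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound when $m\eta\le1/2$.}
Run the iteration of Section~\ref{sec:construction}. For $t<T$, let $B_t=S_t\setminus(S_1\cup\dots\cup S_{t-1})$, and give its positions the laws $\ell_{t,i}$ produced at step $t$. Let $B_T$ contain the remaining positions, with the laws $\delta_{X_i}$.

For $t<T$, the state $Z_{t-1}$, the block $B_t$ and its laws are functions of $\cH_{t-1}$ and the records of step $t$. Given these variables, $X_{B_t}$ has the required product law by Proposition~\ref{prop:step}. So Lemma~\ref{lem:dp} applies.

A position in $S_t\setminus B_t$ is already known from $\cH_{t-1}$, so its law $\ell_{t,i}$ has zero entropy. Expanding $H(\pi)$ by the chain rule, we obtain
\[
\Delta_T(\pi)\le\sum_{t=1}^{T-1}\Big(I(X;O_t\mid\cH_{t-1})-\E\sum_{i\in S_t}H(\ell_{t,i})\Big)+H(X\mid\cH_{T-1}).
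\]
A position avoids $U_1,\dots,U_{T-1}$ with probability $(1-\beta/2)^{T-1}\le1/T$. The last term is thus at most $n\log m/T$. Apply Proposition~\ref{prop:step} given $\cH_{t-1}$, and then Lemma~\ref{lem:telescope}. Since $|\cW|\le\log_2T$,
\[
\Delta_T(\pi)\le C\beta\log T\,\Big(Tnm\eta+\frac{nm\eta\log^3T}{\beta}\Big)+\frac{n\log m}{T}\le nm\rho,\qquad \rho:=\frac{C_0\log^6T}{T}.
\]
We take the absolute constant $C_0$ large enough that $\rho\ge2\eta$ for all $T\ge2$.

\paragraph{Upper bound in general.}
If $m\rho\le1$, the previous paragraph applies, and $m\rho\le\log(1+2m\rho)$.

If $m\rho>1$, let $m'=\max\{1,\lfloor1/\rho\rfloor\}$, so that $m'<m$ and $1/m'\le2\rho$. Averaging over independent uniform subsets of size $m'$ shows that some product set $A=A_1\times\dots\times A_n$, with $|A_i|=m'$, has $\pi(A)\ge(m'/m)^n$. After relabeling, $\pi(\cdot\mid A)$ is a law on $[m']^n$. Its gap is zero if $m'=1$, and at most $nm'\rho\le n$ otherwise. Therefore
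\[
\Delta_T(\pi)\le n\log(m/m')+n\le n\log(2e\,m\rho).
\]
In both cases, $\Delta_T(\pi)\le n\log(1+2e\,m\rho)$.

\paragraph{Lower bound.}
This argument holds for every $T\ge1$. Let $c=(c_1,\dots,c_m)$ be nonnegative integers with sum $n$. Let $\pi_c$ be uniform on the $\binom nc$ sequences with these token counts. Consider a planned policy with $\KL(q\|\pi_c)<\infty$, so that all its outputs have the counts $c$.

At a state reached with positive probability, let $d$ be the number of tokens other than $m$ that remain to be written. Call $(i,a)$ an \emph{offer} if $i$ is in the current block, $a\ne m$, and $\ell_i(a)>0$. With positive probability, all positions that offer $a$ write it simultaneously. Their number is thus at most the number of copies of $a$ still to be written. Hence there are at most $d$ offers in total.

The outcome of the step is determined by the set of offers that are taken, since the other positions of the block receive the token $m$. We claim that with $s$ steps left, at most $s^d$ outputs are reachable. For $s=0$ we have $d=0$, and the claim holds with $0^0=1$. The induction step is
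\[
\sum_{b=0}^d\binom db(s-1)^{d-b}=s^d .
\]
It follows that $H(q)\le(n-c_m)\log T$, and so
\[
\Delta_T(\pi_c)\ge\log\Big[\binom nc\,T^{-(n-c_m)}\Big].
\]
By the multinomial theorem, the bracketed quantities sum over $c$ to $(1+\frac{m-1}{T})^n$. There are at most $(n+1)^{m-1}$ vectors $c$, and the largest term gives the stated bound.

\paragraph{Finite rewards.}
There are finitely many block rules, so the output laws of planned policies form a compact set. Since $\KL$ is jointly lower semicontinuous, $\Delta_T$ is lower semicontinuous. Its supremum over laws with full support therefore equals its supremum over all laws. A law $\pi$ with full support is the tilt of the uniform law by the finite reward $\alpha\log\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

We may assume that $2k\le T$, since Lemma~\ref{lem:dp} with point masses gives $\Delta_\tau(\pi)\le n\log m$. Let $X\sim\pi$ be independent of $\tau$, and put $A_s=\{i:\tau_i\le s\}$.

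\paragraph{Empirical lists.}
For $t\le T-2k+1$, condition on $A_{t-1}$, on $X_{A_{t-1}}$, and on the window $W=A_{t+2k-1}\setminus A_{t-1}$. Then $B_t$ is a $1/(2k)$-random subset of $W$, independent of $X$.

We run the following rule on $Y=X_W$. With probability $1/(2k)$, the record is active and consists of $k$ independent draws from $P$, and the symbol is a uniformly chosen entry of this list. Otherwise the record is empty and the symbol has law $P$. Property (R1) holds with $\ell_i$ the empirical law of the list. Property (R2) holds because the divergence between records is $\frac1{2k}\cdot k\,\KL(P\|P')$.

The coin that decides activity is independent of the symbol, so we may use $\mathbf 1\{i\in B_t\}$ as this coin. By Lemma~\ref{lem:lists}(a), $X_{B_t}$ has law $\bigotimes\ell_i$ given the records. This remains true given all of $\tau$, because $\tau$ is independent of $X$ and of these records given $(A_{t-1},W,B_t)$.

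In the last $2k-1$ blocks we use point masses. We then apply Lemma~\ref{lem:dp} for each fixed $\tau$, and expand $H(\pi)$ along the blocks. It remains to bound the loss of each block, that is, its conditional entropy minus $\E\sum_{i\in B_t}H(\ell_i)$.

\paragraph{Loss of one block.}
Keep the conditioning on $(A_{t-1},X_{A_{t-1}},W)$, and let $D=\sum_{i\in W}H(X_i)-H(X_W)$ under the conditional law. Lemma~\ref{lem:lists}(b), with constant maps $\phi_i$, gives
\[
\sum_{i\in W}\big(H(X_i)-\E H(P_i)\big)\le2D .
\]
The empirical law $\ell$ of $k$ draws from $P$ satisfies $\E\,\chi^2(\ell\|P)\le(m-1)/k$. By (F2) and Jensen's inequality, we recover the bound of Paninski (2003):
\[
H(P)-\E H(\ell)=\E\,\KL(\ell\|P)\le\log\Big(1+\frac{m-1}{k}\Big).
\]
The coin at $i$ is independent of $P_i$, and $H(X_{B_t})\le\sum_{i\in B_t}H(X_i)$. The expected loss of the block is therefore at most
\[
\frac{|W|}{2k}\log\Big(1+\frac{m-1}{k}\Big)+\frac Dk .
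\]

\paragraph{Conclusion.}
Let $g_s=\sum_i\E_\tau H(X_i\mid X_{A_s\setminus\{i\}})$. This sequence is nonincreasing and lies in $[0,n\log m]$. The event $\{i\in W\}$ has probability $2k/T$ and is independent of $(\tau_j)_{j\ne i}$. Bounding each term in the chain rule for $H(X_W)$ from below by conditioning on all of $W\setminus\{i\}$, we get
\[
\E|W|=\frac{2kn}{T},\qquad \E D\le\frac{2k}{T}\,(g_{t-1}-g_{t+2k-1}).
\]
The blocks $t\le T-2k+1$ thus lose at most $n\log(1+\frac{m-1}{k})+4kn\log m/T$ in total. The last $2k-1$ blocks lose at most $2kn\log m/T$ in expectation. \qed

\end{document}
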